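# When Does Label Noise Gradient Descent Generalize in the Low SNR Regime? Sharp Time, Error Exponent and Noise Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study label noise gradient descent (GD) for a two-layer squared ReLU convolutional network on signal-noise data with a low signal-to-noise ratio (SNR). Huang et al. (2025) state that it reaches test error $\exp(-\Omega(d/n^2))$ in a time proportional to the inverse learning rate. We determine the trajectory to leading order. The signal part of the output equals $\sigma_0^2\|\mu\|^2\sinh(\lambda t)$, where the explicit rate $\lambda$ is quadratic in the learning rate. This yields an asymptotically exact learning curve, which shows that the earlier theorem does not hold as stated. It also yields a stronger guarantee: from small initialization, the test error reaches $\exp(-\Omega(d/n))$ for every flipping rate bounded away from $1/2$. With a larger learning rate, the network goes on to deactivate every memorized noise patch, and at polylogarithmic width the error falls to $\exp(-\tilde\Omega(d^2/n^3))$. Label smoothing has the same expected update, but it never generalizes in this regime.

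## 1 Introduction

In the signal-noise model [1, 2], each input has one patch that determines the label and one patch of independent noise. A network can fit the training set with either patch. When the SNR is low, gradient descent uses the noise and predicts poorly on new data [2, 3]. Sharpness-aware minimization (SAM) can prevent this, at the cost of a second gradient evaluation per step [4].

Huang et al. [5] proposed a cheaper remedy: flip each label independently with probability $p$ at every step. Their main theorem asserts a test error of $2\exp(-Cd/n^2)$ after $\tilde\Theta(m/(\eta\|\mu\|^2))$ steps. Here $d$ is the dimension, $n$ the sample size, $m$ the width, $\eta$ the learning rate and $\mu$ the signal.

Their argument needs the expected loss derivative to stay away from zero. However, this expectation vanishes when the margin equals $\log((1-p)/p)$, and memorization alone can produce that margin. This leads to the following question.

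> *Once the noise has been memorized and the expected gradient has vanished, how fast does label noise GD learn the signal, and how small does its test error become?*

### 1.1 Our contributions

We answer this question for the data model, network and algorithm of [5].

**Theorem 1.1 (Informal).** Let $d=\tilde\Omega(n^2)$ and $n^{-1}\mathrm{SNR}^{-2}=\tilde\Omega(1)$, and let the width be polylogarithmic. Let $\sigma_p$ be the noise level and $\sigma_0$ the initialization scale, and set
$$\lambda=\frac{2p(1-p)\,\eta^2\|\mu\|^2\sigma_p^2d}{nm^2}.$$
The following hold with high probability.

1. **Standard GD and label smoothing** have test error at least $1/4-o(1)$.
2. Under **label noise GD**, the signal output follows $\sigma_0^2\|\mu\|^2\sinh(\lambda t)$ until it accounts for almost all of the margin. For small $\sigma_0$, the test error is then $\exp(-\Omega(d/n))$.
3. For $\eta=\tilde\Theta(nm/(\sigma_p^2d))$, all activations on the training noise subsequently decay exponentially. For small $\sigma_0$, the test error becomes $\exp(-\tilde\Omega(d^2/n^3))$.

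Three points deserve comment.

- **Stronger guarantees.** The error exponent rises from $d/n^2$ to $d/n$ and then to $d^2/n^3$. The required dimension falls from about $n^4$ to about $n^2$. The learning rate may be about $nm$ times larger, and the number of steps is then about $nm$ times smaller than the number stated in [5].
- **Matching lower bounds.** In the initialization range of [5], we obtain the whole learning curve and the exact error exponent. These contradict both the time and the error bound stated there.
- **The variance of the flips drives learning.** Label smoothing replaces each flip by its mean, and it fails at every iteration.

## 2 Problem Setup

**Data generating process.** Fix $\mu\in\mathbb R^d\setminus\{0\}$ and $\sigma_p>0$.

**Definition 2.1** ([2, 5]). To draw $(\mathbf x,y)\sim\mathcal D$, take $y$ uniform on $\{\pm1\}$ and, independently, $\xi\sim\mathcal N(0,\sigma_p^2(I_d-\mu\mu^\top/\|\mu\|^2))$. The input $\mathbf x$ consists of the two patches $y\mu$ and $\xi$ in random order.

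The training set consists of $n$ independent draws $(\mathbf x_i,y_i)$, with noise patches $\xi_i$.

**Neural network and loss function.** The network is
$$f(W,\mathbf x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\Big(\langle w_{j,r},y\mu\rangle_+^2+\langle w_{j,r},\xi\rangle_+^2\Big),$$
and its weights are initialized independently from $\mathcal N(0,\sigma_0^2)$. The training margins are $h_i=y_if(W,\mathbf x_i)$. The training loss is $\mathcal L_S=\frac1n\sum_i\ell(h_i)$ with $\ell(h)=\log(1+e^{-h})$. The test error is $\mathcal L_{\mathcal D}=\mathbb P(y\ne\operatorname{sign}f(W,\mathbf x))$. The *signal output* of class $y$ is the contribution of the signal patch to the margin:
$$S_y=\frac1m\sum_{r=1}^m\Big(\langle w_{y,r},y\mu\rangle_+^2-\langle w_{-y,r},y\mu\rangle_+^2\Big).$$

**Label noise GD and two baselines.** Let $\psi(h)=1/(1+e^h)$. We consider the update
$$W^{(t+1)}=W^{(t)}+\frac\eta n\sum_{i=1}^n g_i^{(t)}\nabla_Wh_i^{(t)},\qquad g_i^{(t)}=\psi(h_i^{(t)})-b_i^{(t)}.\tag{1}$$

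- *Standard GD* has $b_i^{(t)}=0$.
- *Label noise GD* has independent $b_i^{(t)}\sim\mathrm{Bernoulli}(p)$. Since $\psi(-h)=1-\psi(h)$, this is exactly a gradient step after flipping the labels with $b_i^{(t)}=1$, as in [5, Algorithm 1].
- *Label smoothing* has $b_i^{(t)}=p$. This is GD on the loss $(1-p)\ell(h)+p\,\ell(-h)$.

## 3 Main results

We use the dimensionless parameters
$$a=\frac{2\eta\sigma_p^2d}{nm},\qquad \chi=\mathrm{SNR}^2=\frac{\|\mu\|^2}{\sigma_p^2d},\qquad\theta=\sigma_0\sigma_p\sqrt d,$$
$$v=p(1-p),\qquad \kappa=\log\frac{1-p}{p},\qquad\lambda=\tfrac12 n\chi a^2v .$$
Note that $\chi\theta^2=\sigma_0^2\|\mu\|^2$. Fix $p_0<1/2$. The constants $C,c>0$ and those in $O(\cdot)$ depend only on $p_0$.

**Assumption 3.1.** Let $L$ exceed a sufficiently large constant depending on $p_0$. Put $\delta=L^{-100}$ and $\varepsilon=nL/\sqrt d$. We assume:

1. (dimension and SNR) $\varepsilon\le\delta$ and $n\chi\le\delta$;
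2. (width and sample size) $m,n\ge1/\delta$;
3. (learning rate) $a\le\delta$;
4. (initialization) $\theta\le\delta$;
5. (flipping rate) $0<p\le p_0$;
6. each of $d,m,1/a,1/\chi,1/\theta,1/p$ is at most $e^L$.

Statements about the test error also use the width bound
$$m\le\min\{d/(n^2L^4),\ \chi^{-2}\}.\tag{W}$$

These conditions compare with [5, Assumption 3.1] as follows.

- For parameters polynomial in $d$, take $L=\Theta(\log d)$. Then $\delta$ is inverse polylogarithmic. We have not optimized the powers of $L$.
- We allow $\eta=\tilde O(nm/(\sigma_p^2d))$, in place of $\tilde O(1/(\sigma_p^2d))$.
- Apart from item 6, we place no lower bound on $\sigma_0$ or $p$. The interval for $\sigma_0$ in [5] is nonempty only when $d\gtrsim n^4$, up to logarithms.
- Condition (W) does not appear in [5]. It holds for all widths between $L^{100}$ and $L^{198}$, and our results on the dynamics do not need it.

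Define the times
$$T_0=\Big\lceil\frac{L^2}{av}\Big\rceil,\quad T_1=\Big\lceil\frac{L^3}{av}\Big\rceil,\quad T^*=\Big\lfloor\frac1\lambda\log\frac{2(\kappa-2/L)}{\chi\theta^2}\Big\rfloor,\quad T=\lceil e^{5L}\rceil .$$
We begin with the two deterministic methods.

**Theorem 3.2 (GD and label smoothing fail under low SNR).** Under Assumption 3.1, with probability at least $1-e^{-L}$, the following hold for standard GD at all $t\le T$ and for label smoothing at all $t\ge0$.

- The training set is fitted: $h_i^{(t)}\ge\kappa-1/L$ for all $i$ once $t\ge T_0$.
- The signal is not learned: $|S_y^{(t)}|\le\chi\theta^2/L$.
- Under (W), $\mathcal L_{\mathcal D}^{(t)}\ge1/4-C/L$. If also $\theta^2\ge mnL^2/d$, then $\mathcal L_{\mathcal D}^{(t)}=1/2+O(L^{-2/3})$.

Our main theorem concerns label noise GD. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.3 (Sharp law for label noise GD).** Under Assumption 3.1, with probability at least $1-e^{-L}$, the following hold for all $t\le T^*$.

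(a) *Signal.* For both classes,
$$S_y^{(t)}=\chi\theta^2\big(\sinh\lambda t+O(L^{-30})\cosh\lambda t\big).$$

(b) *Training loss.* If $t\ge T_1$, then $\max_i|h_i^{(t)}-\kappa|\le2L^3\sqrt a$. Hence $\mathcal L_S^{(t)}=(1+O(1/L))\log\frac1{1-p}$.

(c) *Learning curve.* Under (W), $\mathcal L_{\mathcal D}^{(t)}\ge\frac14-C(\sqrt m\,\chi\sinh\lambda t+1/L)$. If also $\theta^2\ge mnL^2/d$, then
$$\mathcal L_{\mathcal D}^{(t)}=\Phi\Big(-\sqrt{2m/5}\;\mathrm{SNR}^2\,\sinh\lambda t\Big)+O(L^{-2/3}).$$

(d) *Error exponent.* Under (W),
$$\mathcal L_{\mathcal D}^{(T^*)}\le\exp\Big(-\frac{(1-C/L)\,\kappa/2}{\theta^2/m+n/d}\Big),\qquad \mathcal L_{\mathcal D}^{(t)}\ge\exp\Big(-\frac{(1+C/L)\,\kappa/2}{\theta^2/m}\Big).$$

When $\theta^2\le mn/d$, part (d) gives error at most $\exp(-\kappa d/(5n))$. When $\theta^2\ge mnL/d$, the two exponents agree up to a factor $1+O(1/L)$.

A larger learning rate lets us follow the trajectory past $T^*$.

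**Theorem 3.4 (Label noise GD forgets the noise).** Suppose Assumption 3.1 holds and $a\ge L^{10}\max\{\sqrt\varepsilon,n\chi\}$. With probability at least $1-e^{-L}$, the following hold for all $t\in[T^*+2/\lambda,\,T]$.

- The signal carries the whole margin: $|S_y^{(t)}-\kappa|\le3a/L^2$.
- For every $i$,
$$\Big(\frac1m\sum_{j,r}\langle w_{j,r}^{(t)},\xi_i\rangle_+^2\Big)^{1/2}\le\exp\Big(-\frac{a^2v\,(t-T^*)}{11L}\Big).$$
- Under (W), the lower bound of Theorem 3.3(d) remains valid, and
$$\mathcal L_{\mathcal D}^{(t)}\le\exp\Big(-\frac{(1-C/L)\,\kappa/2}{\theta^2/m+CL^3mn^3/d^2}\Big).$$

**Remark 3.5.** For $a=\delta$, the extra hypothesis only changes the powers of $L$ in Assumption 3.1(1). With $L=\Theta(\log d)$, constant $p$, polylogarithmic $m$ and $\theta^2\le n^3/d^2$, the error is $\exp(-\tilde\Omega(d^2/n^3))$ after $\tilde O(1/(n\,\mathrm{SNR}^2))$ steps. The time stated in [5] is $\tilde\Omega(m/\mathrm{SNR}^2)$ for every learning rate allowed there.

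**Comparison with Huang et al. [5].** Theorem 3.3 of [5] is false as stated. Take $\sigma_p=\|\mu\|=1$, a small constant $p$, and
$$n=m=\lceil d^{1/20}\rceil,\qquad\sigma_0=d^{-2/3},\qquad\eta=d^{-1.01}.$$
For large $d$ these values satisfy their assumptions. With $L=2\log d$ they also satisfy Assumption 3.1, condition (W) and $\theta^2\ge mnL^2/d$.

Their stopping time is $t=\Theta(m\eta^{-1}\log d)$, so $\lambda t=\Theta(a\log d)\to0$. By our Theorem 3.3(c), the test error at that time is $1/2-o(1)$. By part (d), the error stays above $\exp(-d^{0.4})$ all the way to $T^*$, whereas their bound is $\exp(-\Omega(d^{0.9}))$.

The step that fails is in the proof of their Lemma 4.5. It uses $3p\le1/(1+e^{c_2})$, where $c_2$ is an upper bound on the margins. This forces $c_2\le\kappa-\log3$, but the margins settle at $\kappa$. Their qualitative conclusion, that label noise GD succeeds where GD fails, is correct on the time scale $1/\lambda$.

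**Comparison with sharpness-aware minimization [4].** The guarantee for SAM requires $\|\mu\|=\tilde\Omega(\sigma_p)$, while our final error bounds do not involve $\|\mu\|$. The settings differ, however: [4] uses ReLU activations and noise that is not orthogonal to $\mu$.

## 4 Proof Sketch

This section states the intermediate results, and the appendices prove them in full. They all assume Assumption 3.1 and hold on the event described in Appendix B. We write $|\cdot|$ for the Euclidean norm. For a quantity $X$ along the trajectory, $X'$ is its value after one step and $\Delta X=X'-X$.

### 4.1 Signal-noise decomposition

As in [2], we track the inner products of the filters with the patches.

- Let $z_i\in\mathbb R^{2m}$ have coordinates $\langle w_{j,r},\xi_i\rangle/\sqrt m$, and let $u_i=(z_i)_+$.
- Let $A_i$ and $B_i$ be the norms of the halves of $u_i$ with $j=y_i$ and $j=-y_i$, respectively.
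- Define $P_y,Q_y\ge0$ by $P_y^2=\frac1m\sum_r\langle w_{y,r},y\mu\rangle_+^2$ and $Q_y^2=\frac1m\sum_r\langle w_{-y,r},y\mu\rangle_+^2$.

With $\varphi(z)=\sum_{j,r}j\,(z_{j,r})_+^2$, we have
$$S_y=P_y^2-Q_y^2,\qquad h_i=S_{y_i}+y_i\varphi(z_i)=S_{y_i}+A_i^2-B_i^2 .$$

Let $J_i$ be the diagonal matrix with entry $jy_i$ at coordinate $(j,r)$. Let $E_{ik}=\langle\xi_i,\xi_k\rangle/(\sigma_p^2d)-\mathbf 1[i=k]$. Taking inner products in (1) gives
$$z_i'=z_i+ag_iJ_iu_i+\mathbf e_i,\qquad\mathbf e_i=a\sum_kE_{ik}\,g_kJ_ku_k.\tag{2}$$
Since $a|g_i|<1$, the term $ag_iJ_iu_i$ changes no sign. Therefore
$$|A_i'-(1+ag_i)A_i|\le|\mathbf e_i|,\qquad|B_i'-(1-ag_i)B_i|\le|\mathbf e_i|.\tag{3}$$
Let $I_y=\{i:y_i=y\}$ and $G_y=\sum_{i\in I_y}g_i$. Because $\xi_i\perp\mu$ and $an\chi<1$, the signal obeys the exact recursion
$$P_y'=(1+a\chi G_y)P_y,\qquad Q_y'=(1-a\chi G_y)Q_y.\tag{4}$$

The next proposition converts these quantities into test error.

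**Proposition 4.1.** Assume (W), and suppose $|u_i^{(s)}|\le3\sqrt L$ for all $i$ and all $s\le t$. At time $t$, put $U=\max_i|u_i|$ and $\bar S=\max_y|S_y|$.

(a) $\mathcal L_{\mathcal D}\ge\frac14-C(\sqrt m\,\bar S/\theta^2+m^{-1/2})$.

(b) If $\theta^2\ge mnL^2/d$, then $\mathcal L_{\mathcal D}=\frac12\sum_y\Phi(-\sqrt{2m/5}\,S_y/\theta^2)+O(L^{-2/3})$.

(c) If $\bar S\le\kappa+1/L$, then $\mathcal L_{\mathcal D}\ge\exp(-(1+C/L)\kappa m/(2\theta^2))$.

(d) If $\min_yS_y\ge\kappa-3/L$, then
$$\mathcal L_{\mathcal D}\le\exp\Big(-\frac{(1-C/L)\,\kappa/2}{\theta^2/m+C\frac nd(U^2+m\varepsilon^2L)}\Big).$$

### 4.2 Proof Sketch for Theorem 3.2

**First stage.** All three algorithms begin by memorizing, and every $\log A_i$ follows the same scalar recursion. Put $(\bar p,\bar T)=(0,T)$ for standard GD, and $(\bar p,\bar T)=(p,T_1)$ for the other two. Define
$$x_0=\log(\theta/\sqrt2),\qquad x_{t+1}=F(x_t),\qquad F(x)=x+a\big(\psi(e^{2x})-\bar p\big).$$

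**Lemma 4.2.** For each algorithm and all $t\le\bar T$:

1. $A_i^2$ and $h_i$ both equal $e^{2x_t}+O(L^{-39})$, and $B_i\le L^{-49}$;
2. $P_y^2$ and $Q_y^2$ both equal $(1+O(L^{-45}))\chi\theta^2/2$;
3. $a\sum_{k<t}|g_i^{(k)}|\le CL^3$;
4. $e^{2x_t}\le8L$ always, $e^{2x_t}\le\kappa$ if $\bar p=p$, and $e^{2x_t}\ge\kappa-L^{-40}$ if $t\ge T_0$.

**Second stage.** Under label smoothing the margins then converge geometrically to $\kappa$, so the weights barely move again.

**Lemma 4.3.** For label smoothing and all $t\ge T_0$, we have $|h_i-\kappa|\le L^{-30}$, $|u_i|^2\le2L$ and $|S_y|\le\chi\theta^2/L$.

### 4.3 Proof Sketch for Theorems 3.3 and 3.4

**Second stage.** Under label noise the margins also stay near $\kappa$, but $g_i$ keeps a variance of $v$. If we ignore $\mathbf e_i$, then (3) gives
$$\log A_i^{(t)}-\log A_i^{(0)}\approx a\sum_{k<t}g_i^{(k)}-\tfrac12a^2vt.$$
The left side is $O(L)$. So the time average of $g_i$ must be about $av/2$, and (4) then gives $P_y^2\propto e^{\lambda t}$.

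The difficulty is the cross term $\mathbf e_i$. Bounding it step by step gives a drift of order $\varepsilon a^{3/2}v$, which exceeds the main term $a^2v$ for small $a$. We show that it cancels over windows of about $a^{-3/2}/v$ steps.

**Lemma 4.4.** For label noise GD and $T_1\le t\le T^*$, we have $|h_i-\kappa|\le2L^3\sqrt a$, $|u_i|^2\le2L$ and
$$P_y^2=(1+O(L^{-39}))\tfrac12\chi\theta^2e^{\lambda t},\qquad Q_y^2=(1+O(L^{-39}))\tfrac12\chi\theta^2e^{-\lambda t}.$$
At time $T^*$, moreover, $P_y^2=\kappa-2/L+O(L^{-38})$, $|u_i|^2\le3/L$ and $A_iB_i\le L^{12}\varepsilon$.

**Third stage.** After $T^*$, the $A_i$ approach zero and the window argument no longer applies. A regularized logarithmic potential pins $S_y$ to $\kappa$. A moment of order $1-1/L$ of the noise activations then contracts.

**Lemma 4.5.** Under the hypotheses of Theorem 3.4, $|u_i|\le1/2$ for $T^*\le t\le T$. For $T^*+2/\lambda\le t\le T$,
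$$|S_y-\kappa|\le3a/L^2,\qquad|u_i|\le\exp\big(-a^2v(t-T^*)/(11L)\big).$$

## 5 Conclusion and limitation

Label noise GD first memorizes the noise. It then transfers the margin to the signal at the rate $\lambda$, through the variance of the flips. We obtained this rate, the resulting learning curve, and error bounds well below $\exp(-\Omega(d/n^2))$.

**Limitations.** For learning rates below the range of Theorem 3.4, we follow the trajectory only up to $T^*$. The test error results need (W). The error exponent is exact when the initialization term dominates, but we do not claim that $d/n$ or $d^2/n^3$ is optimal for smaller initialization. The proofs rely on the squared ReLU and on $\xi\perp\mu$. The large powers of $L$ make the results asymptotic in nature.

# Appendix

## A Additional related works

**Label noise SGD.** The drift toward flat minimizers on the time scale $\eta^{-2}$ is due to [6, 7, 8], whose general results assume smooth models. Damian et al. [7] also cover label flipping. Comparing the iterates with a reference process that is restarted in windows is an idea from [6, 7].

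The closest analyses in mechanism are [9, 10]. They use the second-order correction to the logarithm of the weights in quadratically parametrized linear regression, and our second stage rests on the same correction. In our network the updates of different samples are coupled through changing activation patterns, so the logarithmic identity is only approximate.

Two-layer linear regression is treated in [11]. Deactivation of neurons by noise is studied in other settings in [12, 13].

**Signal-noise data models.** Thresholds for benign overfitting appear in [2, 3]. Label noise that is fixed before training is studied in [14]. To our knowledge, [5] is the only earlier analysis of resampled label flips in this model.

**Tools.** Our excursion arguments follow the drift method of [15]. Fractional moments are a standard device for random multiplicative systems.

## B Preliminary Lemmas

Assumption 3.1 gives the following, which we use freely:
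$$c\le\kappa\le L,\quad v\le p\le2v,\quad\varepsilon\ge e^{-L},\quad\lambda T_1\le L^{-190},\quad2\le\lambda T^*\le4L,\quad T^*+2/\lambda\le T.$$

**Lemma B.1.** With probability at least $1-e^{-2L}$, for all $i,k,y$:

1. $|E_{ik}|\le\varepsilon/n$ and $|z_i^{(0)}|\le2\theta$.
2. Up to factors $1+O(L^{-45})$, we have $|I_y|=n/2$, $A_i^{(0)}=B_i^{(0)}=\theta/\sqrt2$ and $P_y^{(0)}=Q_y^{(0)}=\theta\sqrt{\chi/2}$.
3. Let $W_\perp$ be the $d\times2m$ matrix of initial filters projected orthogonally to $\mu,\xi_1,\dots,\xi_n$, and let $\Sigma_\perp=\frac{\sigma_p^2}mW_\perp^\top W_\perp$. Under (W),
$$\Big\|\Sigma_\perp-\frac{\theta^2}mI\Big\|\le\frac{\theta^2}{mL},\qquad\Big|\sum_{j,r}j\,(\Sigma_\perp)_{jr,jr}\Big|\le\frac{\theta^2}{L\sqrt m}.$$

*Proof.* Apply Bernstein's inequality [18, Theorem 2.8.1] with failure probability $e^{-10L}$ for each quantity. It gives $|E_{ik}|\le C\sqrt{L/d}$ and $|I_y|=n/2+O(\sqrt{nL})$. Given the data, each of $A_i^2,B_i^2,P_y^2,Q_y^2,|z_i|^2$ at time $0$ is a sum of $m$ or $2m$ i.i.d. subexponential variables. Its relative deviation is therefore $O(\sqrt{L/m})$.

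For item 3, $\Sigma_\perp$ has the law of $\frac{\theta^2}{md}V^\top V$, where $V$ is a standard Gaussian $(d-n-1)\times2m$ matrix. The singular values of $V$ are $\sqrt{d-n-1}+O(\sqrt m+\sqrt L)$ by [18, Theorem 4.6.1]. The signed trace of $V^\top V$ is $O(\sqrt{mdL})$ by Bernstein's inequality. A union bound completes the proof. ∎

From now on, fix data and initial weights satisfying Lemma B.1. Let $\mathbb E_t$ denote expectation given the flips before step $t$. Put $\gamma=\frac1n\sum_k|g_k|$. Then
$$|\mathbf e_i|\le a\varepsilon\gamma\max_k|u_k|,\qquad|G_y|\le n\gamma.\tag{5}$$

**Lemma B.2.** Let $Y_k$ be vectors determined by the flips up to and including step $k$, with $|Y_k|\le M$ and $\mathbb E_k|Y_k|^2\le M^2v$. With probability at least $1-e^{-20L}$, for all $s\le t\le T$ and all $x\in(0,1]$,
$$\Big|\sum_{k=s}^{t-1}(Y_k-\mathbb E_kY_k)\Big|\le M\big(xv(t-s)+CL/x\big).\tag{6}$$
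On the same event, if the $Y_k$ are scalars and $\mathbb E_kY_k\le-xMv$ for all $s\le k<t$, then
$$\sum_{k=s}^{t-1}Y_k\le-\tfrac12xMv(t-s)+CLM/x.\tag{7}$$

*Proof.* Consider a Hilbert space martingale with increments bounded by $b$ and total conditional variance at most $V$. By [16, Theorem 3.4], its norm exceeds $r$ with probability at most $2\exp(-r^2/(2V+2br/3))$. A union bound over $s,t$ bounds the left side of (6) by $CM(\sqrt{Lv(t-s)}+L)$. The AM–GM inequality gives (6). Applying (6) with $x/2$ gives (7). ∎

**The good event.** We apply Lemma B.2 to $O(nT)$ sequences. Where its hypotheses hold only under conditions on the trajectory up to time $k$, we set $Y_k=0$ when those conditions fail. We work on the intersection of these events with one further event, of probability at least $1-e^{-2L}$, from Section E.2. Including Lemma B.1, the total failure probability is below $e^{-L}$.

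**Moments near equilibrium.** We have $\psi(\kappa)=p$ and $\psi'(\kappa)=-v$. Both $\log\psi$ and $\log|\psi'|$ are $1$-Lipschitz. So whenever $\max_k|h_k-\kappa|\le1$,
$$\bar g_i:=\psi(h_i)-p=v_i(\kappa-h_i)\quad\text{for some }v_i\in[v/3,3v].\tag{8}$$
For label noise GD at such a state,
$$\mathbb E_tg_i=\bar g_i,\qquad\mathbb E_tg_i^2=v+\bar g_i^2\le4v,\qquad\mathbb E_t|g_i|\le8v.\tag{9}$$
Hence an increment bounded by $M(|g_i|+\gamma+v)$ satisfies the hypotheses of Lemma B.2 with $CM$ in place of $M$.

Call a state **regular** if, for all $i$ and $y$,
$$|h_i-\kappa|\le1,\qquad A_i^2\ge1/L,\qquad B_i\le1,\qquad P_y^2\le\kappa,\qquad Q_y\le1.$$
At a regular state, $1/L\le|u_i|^2=h_i-S_{y_i}+2B_i^2\le2L$.

**Lemma B.3.** At a regular state there are numbers $|H_{ik}|\le CL\delta/n$, depending only on the state, such that
$$\Delta h_i=2a|u_i|^2g_i+a\sum_kH_{ik}g_k+O\big(La^2(g_i^2+\gamma^2)\big).$$

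*Proof.* The gradient of $y_i\varphi$ is $2$-Lipschitz and equals $2J_iu_i$ at $z_i$. By (2), the change in $y_i\varphi(z_i)$ is
$$2a|u_i|^2g_i+2a\sum_kE_{ik}\langle J_iu_i,J_ku_k\rangle g_k+O(|\Delta z_i|^2).$$
By (4), $\Delta S_y=2a\chi(P_y^2+Q_y^2)G_y+(a\chi G_y)^2S_y$. Now use (5) and $\chi\le\delta/n$. ∎

## C Proof of Proposition 4.1

**Step 1: the inactive coordinates.** Let $\rho_i^{(t)}=a\sum_{k<t}g_i^{(k)}J_iu_i^{(k)}$. By (2),
$$z_i^{(t)}-z_i^{(s)}=\big(\rho_i^{(t)}-\rho_i^{(s)}\big)+\sum_kE_{ik}\big(\rho_k^{(t)}-\rho_k^{(s)}\big).\tag{10}$$
Fix a coordinate $\alpha=(j,r)$, and let $Z=\max_{s\le t,\,k}|z_{k,\alpha}^{(s)}|$. The absolute row sums of $E$ are at most $\varepsilon$, so (10) gives $|\rho_{k,\alpha}^{(s)}|\le3Z$ for $s\le t$.

Given $i$ and $s\le t$, let $s'<s$ be the last earlier time with $z_{i,\alpha}^{(s')}>0$. The coordinate $\rho_{i,\alpha}$ is constant from time $s'+1$ to time $s$. Hence
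$$z_{i,\alpha}^{(s)}\ge(1-a)z_{i,\alpha}^{(s')}-6\varepsilon Z\ge-6\varepsilon Z.$$
If there is no such $s'$, then $z_{i,\alpha}^{(s)}\ge z_{i,\alpha}^{(0)}-3\varepsilon Z$.

In both cases the negative part of $z_{i,\alpha}^{(s)}$ is at most $|z_{i,\alpha}^{(0)}|+6\varepsilon Z$. Thus $Z\le3\sqrt L+2\theta+6\varepsilon Z$, which gives $Z\le4\sqrt L$. Summing squares over $\alpha$,
$$|z_i^{(t)}|^2\le U^2+8\theta^2+Cm\varepsilon^2L.$$

**Step 2: the test covariance.** For a test patch $\xi$, the vector $\zeta=(\langle w_{j,r},\xi\rangle/\sqrt m)_{j,r}$ is a centered Gaussian. The test margin is $S_y+y\varphi(\zeta)$.

Training does not change $W_\perp$. So the covariance of $\zeta$ is $\Sigma=\Sigma_\perp+\Sigma_\parallel$, where $\Sigma_\parallel\succeq0$ comes from projecting the filters onto the span of the $\xi_i$. The Gram matrix of the $\xi_i$ is at least $\frac12\sigma_p^2d\,I$. Therefore
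$$\operatorname{tr}\Sigma_\parallel\le\frac2d\sum_i|z_i|^2\le\frac{Cn}d\big(U^2+\theta^2+m\varepsilon^2L\big)\le\frac{CnL}d.\tag{11}$$
The last step uses $m\varepsilon^2L\le1/L$, which follows from (W). In particular, $\operatorname{tr}\Sigma\le\delta$ and $\Sigma\succeq(1-1/L)\frac{\theta^2}mI$.

Below, $\mathbf g$ denotes a standard Gaussian vector in $\mathbb R^{2m}$.

**Part (a).** We have $\mathcal L_{\mathcal D}\ge\frac12\mathbb P(|\varphi(\zeta)|>\bar S)$. In law, $\zeta=\frac\theta{2\sqrt m}(\mathbf g+\mathbf b)$ for an independent centered Gaussian $\mathbf b$. By symmetry, with probability at least $1/2$, at least $m$ coordinates of $\mathbf b$ are nonnegative. Condition on such a $\mathbf b$.

Let $\mathcal Q(X)=\sup_x\mathbb P(x\le X\le x+1)$. The Kolmogorov–Rogozin inequality [17] states that independent variables satisfy
$$\mathcal Q\Big(\sum_kX_k\Big)\le C\Big(\sum_k(1-\mathcal Q(X_k))\Big)^{-1/2}.$$
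If $\mathbf b_\alpha\ge0$, then $\mathcal Q((\mathbf g_\alpha+\mathbf b_\alpha)_+^2)\le\Phi(1)$. Indeed, the event in question confines $\mathbf g_\alpha$ either to $(-\infty,1]$ or to an interval of length at most one. Hence $\mathcal Q(\varphi(\mathbf g+\mathbf b))\le C/\sqrt m$. Covering $[-4m\bar S/\theta^2,4m\bar S/\theta^2]$ by unit intervals proves (a).

**Part (b).** Here (11) gives $\operatorname{tr}\Sigma_\parallel\le C\theta^2/(mL)$. So $\Sigma^{1/2}=\frac\theta{\sqrt m}(I+K)$ with $\|K\|\le C/L$. Consider
$$\phi(\mathbf g)=\varphi((I+K)\mathbf g)-\varphi(\mathbf g).$$
Its mean is $\frac m{2\theta^2}\sum_{j,r}j\,\Sigma_{jr,jr}=O(\sqrt m/L)$, by Lemma B.1(3). Its gradient has norm at most $C|\mathbf g|/L$. The Gaussian Poincaré inequality $\operatorname{Var}\phi\le\mathbb E|\nabla\phi|^2$ then gives $\mathbb E\phi^2\le Cm/L^2$. By Markov's inequality, $|\phi|\le L^{-2/3}\sqrt m$ except with probability $CL^{-2/3}$.

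The variable $\varphi(\mathbf g)$ is a sum of $m$ i.i.d. centered terms of variance $5/2$. By the Berry–Esseen theorem and the bound on $\phi$, the distribution function of $\sqrt{2m/5}\,\varphi(\zeta)/\theta^2$ is uniformly within $CL^{-2/3}$ of $\Phi$. This proves (b).

**Part (c).** Fix $y$ and let $\varrho=\sqrt{2\operatorname{tr}\Sigma}$, so that $\mathbb P(|\zeta|\le\varrho)\ge1/2$. Let $\mathbf s$ be $\sqrt{\bar S}+3\varrho$ times the basis vector of coordinate $(-y,1)$. If $|\zeta-\mathbf s|\le\varrho$, then
$$y\varphi(\zeta)\le\varrho^2-(|\mathbf s|-\varrho)^2<-\bar S,$$
so the point is misclassified. Shifting the Gaussian density and using the symmetry of the ball,
$$\mathbb P(|\zeta-\mathbf s|\le\varrho)=e^{-\mathbf s^\top\Sigma^{-1}\mathbf s/2}\,\mathbb E\big[\mathbf 1_{|\zeta|\le\varrho}\cosh(\mathbf s^\top\Sigma^{-1}\zeta)\big]\ge\tfrac12e^{-(1+C/L)\kappa m/(2\theta^2)}.$$
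The factor $1/2$ is absorbed by increasing $C$.

**Part (d).** An error requires $|\zeta|^2\ge\kappa-3/L$. Gaussian concentration for the Lipschitz function $|\Sigma^{1/2}\mathbf g|$ gives
$$\mathcal L_{\mathcal D}\le\exp\Big(-\frac{(\sqrt{\kappa-3/L}-\sqrt{\operatorname{tr}\Sigma})^2}{2\|\Sigma\|}\Big).$$
Now use $\|\Sigma\|\le(1+1/L)\theta^2/m+\operatorname{tr}\Sigma_\parallel$, the bound (11), and $n\theta^2/d\le\theta^2/(mL)$. ∎

## D Standard GD and Label Smoothing Fail to Generalize with Low SNR

### D.1 Proof of Lemma 4.2

**The scalar recursion.** Since $|\psi'(h)|\le e^{-h}$, we have $0\le F'\le1$.

Suppose $\bar p=p$. Then $x_t$ increases and stays below the fixed point $x_*=\frac12\log\kappa$. For $0\le h\le\kappa$ we have $\psi(h)-p\ge v(\kappa-h)$. So each step reduces the gap $x_*-x_t$ by at least $c\,av\min\{1,x_*-x_t\}$. The initial gap is at most $2L$, so the gap is below $e^{-L}$ after $CL/(av)\le T_0$ steps.

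Suppose $\bar p=0$. Then $x_t$ increases, and it dominates the previous sequence because $F$ is monotone. Once $e^{2x_t}\ge7L$, its steps are at most $e^{-7L}$. Hence $e^{2x_t}\le8L$ for $t\le T$.

This proves item 4. In both cases,
$$a\sum_{k<t}\psi(e^{2x_k})=x_t-x_0+a\bar pt\le CL^3\qquad(t\le\bar T).\tag{12}$$
For label noise GD, (6) with $x=\sqrt a$ gives
$$\Big|a\sum_{k=s}^{t-1}(b_i^{(k)}-\bar p)\Big|\le CL^3\sqrt a\le CL^{-47}\qquad(s\le t\le\bar T).\tag{13}$$
For the other two algorithms, the left side of (13) is zero.

**Induction.** We show that for all $t\le\bar T$,
$$|\log A_i-x_t|\le L^{-40},\qquad B_i\le2\theta+L^{-50}e^{x_t},\qquad\Big|\log\frac{P_y}{P_y^{(0)}}\Big|,\ \Big|\log\frac{Q_y}{Q_y^{(0)}}\Big|\le L^{-90}.\tag{14}$$
These bounds hold at $t=0$ and imply items 1 and 2. They also imply
$$|u_i|\le4e^{x_t},\qquad|h_i-A_i^2|\le L^{-90},\qquad\psi(h_i)\le3\psi(e^{2x_t}).$$

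Assume (14) at all times before $t$. Since $|g_i|\le\psi(h_i)+b_i$, the bounds (12) and (13) give item 3 at time $t$. By (4), $\log P_y$ and $\log Q_y$ have then moved by at most $Cn\chi L^3\le L^{-90}$.

By (3) and (5), at each earlier step,
$$\Delta\log A_i=ag_i+O(a^2|g_i|+a\varepsilon\gamma).\tag{15}$$
These errors sum to $O(\delta L^3)$. Write $\log A_i^{(k+1)}=F(\log A_i^{(k)})+\iota_k$. Then $\iota_k$ is the sum of three terms:

- $a(\bar p-b_i^{(k)})$;
- $a(\psi(h_i)-\psi(A_i^2))=O(L^{-90}a\,\psi(e^{2x_k}))$;
- the error in (15).

By (12) and (13), every sum $\sum_{k=s}^{t-1}\iota_k$ is $O(L^{-47})$.

The difference $D_k=\log A_i^{(k)}-x_k$ satisfies $D_{k+1}=\phi_kD_k+\iota_k$ with $\phi_k\in[0,1]$. The weight of $\iota_k$ in $D_t$ therefore lies in $[0,1]$ and is nondecreasing in $k$. Summation by parts gives
$$|D_t|\le|D_0|+\max_s\Big|\sum_{k=s}^{t-1}\iota_k\Big|\le L^{-40}.$$

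Finally, (15) and the monotonicity of $x_k$ give $a\sum_{k=s}^{t-1}g_i^{(k)}\ge-3L^{-40}$ for every $s$. Thus $\prod_{k=s}^{t-1}(1-ag_i^{(k)})\le1.1$. Unrolling (3),
$$B_i^{(t)}\le1.1\Big(B_i^{(0)}+\sum_{k<t}|\mathbf e_i^{(k)}|\Big)\le2\theta+C\varepsilon L^3e^{x_t}.$$
This closes the induction. ∎

### D.2 Proof of Lemma 4.3

Let $r_t=\max_i|h_i^{(t)}-\kappa|$. By Lemma 4.2, the state at $T_0$ is regular and $r_{T_0}\le L^{-30}$. For label smoothing, $g_i=\bar g_i$. While the state is regular, (8) and Lemma B.3 give
$$h_i'-\kappa=(1-2a|u_i|^2v_i)(h_i-\kappa)+O(L\delta\,av\,r_t).$$
Hence $r_{t+1}\le(1-\frac{av}{2L})r_t$.

Over any stretch of regular states starting at $T_0$, it follows that $a\sum_t\max_i|g_i^{(t)}|\le6L^{-29}$. By (2) and (4), each $z_i$ moves by at most $L^{-28}$, and $\log P_y$ and $\log Q_y$ move by at most $\delta$. At $T_0$ we have $A_i^2=\kappa+O(L^{-39})$ and $B_i\le L^{-49}$, so the next state is regular too. By induction all later states are regular, and the claims follow. ∎

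### D.3 Proof of Theorem 3.2

Lemmas 4.2 and 4.3 give the first two bullets. They also give $|u_i|\le3\sqrt L$ throughout. Under (W), $\sqrt m\,\bar S/\theta^2\le\sqrt m\,\chi/L\le1/L$. Parts (a) and (b) of Proposition 4.1 give the third bullet. ∎

## E Label Noise GD Generalizes with Low SNR

### E.1 Proof of Lemma 4.4

Let $\tau$ be the first time after $T_0$ at which the state is not regular, or $T^*$ if that comes earlier. Lemma 4.2 gives $\tau>T_1$. We prove estimates up to and including time $\tau$, and then show that the state at $\tau$ is regular. Put $R=L^3\sqrt a\le L^{-47}$.

**Step 1: the margins.** Let $r_t=R+\frac12(1-\frac{av}{8L})^{t-T_0}$. We claim that $\max_i|h_i^{(t)}-\kappa|\le r_t$ for $T_0\le t\le\tau$.

Suppose this first fails at time $t$, for sample $i$, and let $\varsigma$ be the sign of $h_i^{(t)}-\kappa$. Put $X_k=\varsigma(h_i^{(k)}-\kappa)-r_k/2$. Then $X_{T_0}\le0$ and $X_t>R/2$. Let $s<t$ be the last time with $X_s\le0$. For $s<k<t$, Lemma B.3 together with (8) and (9) gives
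$$\mathbb E_k\Delta X\le-\frac{avr_k}{3L}+CL\delta\,avr_k+CLa^2v+\frac{avr_k}{16L}\le-\frac{avR}{5L}.$$
Also $X_{s+1}\le CLa$. Apply (7) with $M=CLa$ and $x=cR/L^2$. This gives
$$X_t\le CLa+CL^4a/R\le CR/L^2,$$
a contradiction. Since $r_{T_1}\le2R$, we conclude that
$$|h_i-\kappa|\le2R,\qquad|\bar g_i|\le6vR\qquad(T_1\le t\le\tau).\tag{16}$$

**Step 2: decoupling within a window.** Set
$$N=\Big\lceil\frac1{LavR}\Big\rceil,\qquad q=a^2vN\in[R/L^7,\,2R/L^7],\qquad D=L^2R.$$
Fix $t_0\in[T_1,\tau)$, and consider $t_0\le t\le\min\{t_0+N,\tau\}$. In this step, sums and products over time run from $t_0$ to $t-1$.

By (9), (16), and (6) with $x=L^{-41}$,
$$a^2\sum g_i^2=a^2v(t-t_0)+O(L^{-40}q).\tag{17}$$
Let $\mathbf f_k$ be a given sequence of vectors with $|\mathbf f_k|\le1$, each determined before step $k$. By (16), and (6) with $x=R$,
$$\Big|a\sum g_i^{(k)}\mathbf f_k\Big|\le C\big(avRN+La/R\big)\le\tfrac14.\tag{18}$$

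Define a decoupled process, driven by the same $g_i$, by
$$\hat z_i^{(t_0)}=z_i^{(t_0)},\qquad\hat z_i'=\hat z_i+ag_iJ_i(\hat z_i)_+ .$$
Let $\Gamma_i=a\sum g_i$ and $\Pi_i^\pm=\prod(1\pm ag_i)$. The decoupled process multiplies positive coordinates with $j=\pm y_i$ by $\Pi_i^\pm$, and leaves all other coordinates fixed. We claim that throughout the window,
$$\max_i|\Gamma_i|\le D,\qquad Z:=\max_i|z_i^{(t)}-\hat z_i^{(t)}|\le L\varepsilon D.\tag{19}$$

Assume (19) at all times before $t$. Then $|\Gamma_i|\le D+a\le2D$ at time $t$. By (17),
$$\Pi_i^\pm=1\pm\Gamma_i+O(D^2+q),\qquad|\hat z_i^{(t)}-z_i^{(t_0)}|\le C\sqrt L\,D.$$
By (10), $\max_k|\rho_k^{(t)}-\rho_k^{(t_0)}|\le2(Z+C\sqrt LD)$. The same identity gives
$$z_i^{(t)}-\hat z_i^{(t)}=a\sum g_iJ_i\big(u_i-(\hat z_i)_+\big)+\sum_kE_{ik}\big(\rho_k^{(t)}-\rho_k^{(t_0)}\big).$$
Apply (18) with $\mathbf f=J_i(u_i-(\hat z_i)_+)/(L\varepsilon D)$. This uses one sequence for each pair $(i,t_0)$. We obtain
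$$Z\le\tfrac14L\varepsilon D+2\varepsilon Z+C\sqrt L\,\varepsilon D,$$
and hence $Z\le L\varepsilon D$. Since $L\varepsilon D\le L^{10}\varepsilon q$, it follows that
$$|A_i^{(t)}-\Pi_i^+A_i^{(t_0)}|\le L^{10}\varepsilon q,\qquad|B_i^{(t)}-\Pi_i^-B_i^{(t_0)}|\le L^{10}\varepsilon q.\tag{20}$$

By (4), (17) and $G_y^2\le n\sum_ig_i^2$, the logarithms of $P_y$ and $Q_y$ change by $O(n\chi D)$ over the window. So $S_y$ changes by $O(L\delta D)$. Combining this with (20),
$$h_i^{(t)}-h_i^{(t_0)}=2|u_i^{(t_0)}|^2\,\Gamma_i+O\big(LD^2+Lq+L^2\delta D\big).$$
The error term is at most $R$. The left side is at most $4R$ in absolute value, by (16). Since $|u_i^{(t_0)}|^2\ge1/L$, we get $|\Gamma_i|\le\frac52LR\le D$. This proves (19) and (20).

**Step 3: the growth rate.** In each window, (17), (20) and $A_i^{(t_0)}\ge L^{-1/2}$ give
$$\log A_i^{(t)}-\log A_i^{(t_0)}=\Gamma_i-\tfrac12a^2v(t-t_0)+O(L^{-40}q).$$
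They also give $\frac12L^{-1/2}\le A_i^{(t)}\le2\sqrt L$, including at $t=\tau$.

Split $[T_1,t]$ into at most $1+t/N$ consecutive windows, and use Lemma 4.2(3) for the steps before $T_1$. For $T_1\le t\le\tau$, this yields
$$a\sum_{k<t}g_i^{(k)}=\tfrac12a^2vt+O\big(L^{-40}a^2vt+L^3\big),\qquad a^2\sum_{k<t}(g_i^{(k)})^2\le2a^2vt+1.$$
Insert these bounds in (4), and use $\lambda t\le4L$:
$$\log\frac{P_y^{(t)}}{P_y^{(0)}}=\chi\sum_{i\in I_y}a\sum_{k<t}g_i^{(k)}+O\Big(n\chi^2\sum_ia^2\sum_{k<t}(g_i^{(k)})^2\Big)=\frac{\lambda t}2+O(L^{-39}).$$
The same calculation gives $-\lambda t/2+O(L^{-39})$ for $Q_y$. This proves the formulas for $P_y^2$ and $Q_y^2$ up to time $\tau$.

**Step 4: regularity persists.** By (20), in each window,
$$A_i^{(t)}B_i^{(t)}\le\Pi_i^+\Pi_i^-A_i^{(t_0)}B_i^{(t_0)}+L^{11}\varepsilon q.$$
Here $\Pi_i^+\Pi_i^-=\prod(1-a^2g_i^2)\le1$. On a full window this product is at most $1-q/2$, by (17). Since $A_iB_i\le L^{-48}$ at time $T_1$, iteration gives
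$$A_i^{(t)}B_i^{(t)}\le2L^{-48}e^{-a^2v(t-T_1)/2}+3L^{11}\varepsilon.\tag{21}$$
Hence $B_i\le L^{-45}$ up to time $\tau$. By (16) and Step 3,
$$A_i^2=h_i-P_{y_i}^2+Q_{y_i}^2+B_i^2=\kappa-\tfrac12\chi\theta^2e^{\lambda t}+O(L^{-38}).$$
For $t\le T^*$ we have $\frac12\chi\theta^2e^{\lambda t}\le\kappa-2/L$. Therefore $A_i^2\ge1/L$ and $P_y^2\le\kappa$ at time $\tau$. The state at $\tau$ is regular, so $\tau=T^*$.

At $T^*$ we have $\frac12\chi\theta^2e^{\lambda T^*}=\kappa-2/L+O(L\lambda)$. This gives the claims on $P_y^2$ and $|u_i|^2$. Finally, $a^2v(T^*-T_1)\ge a^2v/\lambda\ge L^{100}$, so (21) gives $A_iB_i\le L^{12}\varepsilon$. ∎

### E.2 Proof of Lemma 4.5

Let $X_i=A_i+B_i$ and $\omega=L^{-5}a$. The hypothesis on $a$ gives
$$\varepsilon\le L^{-15}a\omega,\qquad n\chi\le L^{-10}a.$$
Let $\tau$ now be the first time after $T^*$ at which one of the conditions
$$X_i\le1/2,\qquad|P_y^2-\kappa|\le4/L\tag{22}$$
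fails, or $T$ if there is no such time.

By (4), the product $P_yQ_y$ never increases. So (22) implies $Q_y^2\le\chi$, $|h_i-\kappa|\le1$ and $|\mathbf e_i|\le a\varepsilon\gamma$. In particular, (8) and (9) apply before $\tau$.

**Step 1: $A_iB_i\le\omega$ up to time $\tau$.** At $T^*$ we have $A_iB_i\le L^{12}\varepsilon\le\omega/2$. By (3),
$$\Delta(A_iB_i)=-a^2g_i^2A_iB_i+O(a\varepsilon\gamma).$$
While $\omega/2<A_iB_i\le\omega$, the conditional mean of this increment is at most $-a^2v\omega/4$. Apply (7) with $M=Ca^2\omega$ and $x=c$. Each excursion above $\omega/2$ then stays below $\omega/2+CLa^2\omega<\omega$.

**Step 2: $X_i<1/2$ up to time $\tau$.** By (3) and (8),
$$\Delta X_i=ag_i(A_i-B_i)+O(a\varepsilon\gamma),\qquad\bar g_i=v_i\big(\kappa-S_{y_i}-(A_i-B_i)X_i\big).\tag{23}$$
If $X_i>1/4$, then $(A_i-B_i)^2=X_i^2-4A_iB_i\ge1/20$. Also $|\kappa-S_{y_i}|\le5/L$. Hence $\mathbb E_t\Delta X_i\le-cav$ in this case. Since $X_i\le1/4$ at $T^*$, (7) with $M=Ca$ and $x=c$ gives $X_i\le1/4+CLa$.

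**Step 3: the signal is pinned to $\kappa$.** Fix a class $y$, a sign $\varsigma$, and $\vartheta\in\{a,\,a/L^2\}$. Define
$$\Psi=\varsigma\log P_y-\chi\sum_{i\in I_y}\log(X_i+\omega),\qquad\pi_i=\frac{A_i-B_i}{X_i+\omega}\in[-1,1].$$
By (23),
$$\Delta\log(X_i+\omega)=\log(1+a\pi_ig_i)+O(a\varepsilon\gamma/\omega).$$
Use $\log(1+s)\le s-s^2/3$ for $|s|\le a$, together with (4), $\varepsilon/\omega\le\omega$ and $an\chi\le\omega$. This gives $|\Delta\Psi|\le Can\chi\gamma$ and
$$\mathbb E_t\Delta\Psi\ge a\chi\sum_{i\in I_y}\Big[(\varsigma-\pi_i)\bar g_i+\tfrac13av\pi_i^2-Cv\omega\Big].$$

Suppose $\varsigma(\kappa-P_y^2)\ge\vartheta$. Then $\varsigma(\kappa-S_y)\ge\vartheta/2$. By (8),
$$(\varsigma-\pi_i)\bar g_i=v_i(1-\varsigma\pi_i)\big[\varsigma(\kappa-S_y)-\varsigma(A_i^2-B_i^2)\big].$$
For $\varsigma=1$, Step 1 gives
$$(1-\pi_i)(A_i^2-B_i^2)\le(2B_i+\omega)A_i\le3\omega.$$
For $\varsigma=-1$ the same bound holds with $A_i$ and $B_i$ exchanged. So each bracket in the drift of $\Psi$ is at least
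$$v\vartheta\Big(\frac{1-\varsigma\pi_i}6+\frac{\pi_i^2}3\Big)-Cv\omega\ge\frac{7}{48}v\vartheta-Cv\omega\ge\frac{v\vartheta}{10}.$$

Apply (7) to $-\Delta\Psi$ with $M=Can\chi$ and $x=c\vartheta$. The second term of $\Psi$ varies by at most $CLn\chi$, and $L^3n\chi\le L^{-5}\vartheta$. Hence, if $\varsigma(\kappa-P_y^2)\ge\vartheta$ throughout $[s,t)$ and $T^*\le s\le t\le\tau$, then
$$\varsigma\log\frac{P_y^{(t)}}{P_y^{(s)}}\ge c\lambda\,\frac\vartheta a\,(t-s)-CL^{-5}\vartheta.\tag{24}$$

One step changes $P_y^2$ by at most $CLan\chi\le L^{-4}\vartheta$. By (24), during an excursion of $P_y^2$ outside $(\kappa-\vartheta,\kappa+\vartheta)$, its distance to $\kappa$ grows by at most $CL^{-4}\vartheta$. This has two consequences.

- The distance stays below $4/L$. Together with Step 2, this shows that (22) holds up to time $T$.
- Once $P_y^2$ is within $\vartheta$ of $\kappa$, it stays within $2\vartheta$.

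With $\vartheta=a$, (24) shows that $P_y^2$ comes within $a$ of $\kappa$ at most $C/(L\lambda)$ steps after $T^*$. With $\vartheta=a/L^2$, it comes within $a/L^2$ after at most $CaL^2/\lambda$ further steps. Therefore
$$|S_y-\kappa|\le3a/L^2\qquad\text{for }T_2:=T^*+\lfloor1/\lambda\rfloor\le t\le T.\tag{25}$$

**Step 4: a fractional moment contracts.** Let $\beta=1-1/L$ and $\Lambda=\sum_i(A_i^\beta+B_i^\beta)$. Consider a state satisfying (22) and the bound in (25). By (3) and the subadditivity of $s\mapsto s^\beta$,
$$\Lambda'\le\sum_i\big[(1+ag_i)^\beta A_i^\beta+(1-ag_i)^\beta B_i^\beta\big]+2n\Big(\frac{a\varepsilon}n\Big)^\beta\sum_k|g_k|^\beta(A_k^\beta+B_k^\beta).$$

We bound the last term first. Assumption 3.1(6) gives $(a\varepsilon/n)^\beta\le e^2a\varepsilon/n$. With Jensen's inequality, it also gives $\mathbb E_t|g_k|^\beta\le(8v)^\beta\le Cv$. So the last term has conditional mean at most $Ca\varepsilon v\Lambda$.

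For the first sum, use $(1+s)^\beta\le1+\beta s-s^2/(4L)$ for $|s|\le a$. Since $(A_i^2-B_i^2)(A_i^\beta-B_i^\beta)\ge0$, (8) and (25) give
$$\bar g_i\,(A_i^\beta-B_i^\beta)\le9avL^{-2}(A_i^\beta+B_i^\beta).$$
Altogether,
$$\mathbb E_t\Lambda'\le\Big(1-\frac{a^2v}{4L}+\frac{9a^2v}{L^2}+Ca\varepsilon v\Big)\Lambda\le\Big(1-\frac{a^2v}{5L}\Big)\Lambda.$$

Consider the process $(1-\frac{a^2v}{5L})^{-(t-T_2)}\Lambda^{(t)}$ for $t\ge T_2$, set to zero from the first time (22) or (25) fails. It is a nonnegative supermartingale with initial value at most $2n$. By the maximal inequality, it never exceeds $2ne^{2L}$, with probability at least $1-e^{-2L}$. This is the further event mentioned in Appendix B.

For $t\ge T^*+2/\lambda$ we have $t-T_2\ge(t-T^*)/2$ and $a^2v(t-T^*)\ge L^{100}$. Thus
$$|u_i|\le\Lambda^{(t)}\le2ne^{2L}\exp\Big(-\frac{a^2v(t-T^*)}{10L}\Big)\le\exp\Big(-\frac{a^2v(t-T^*)}{11L}\Big).\qquad∎$$

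### E.3 Proof of Theorems 3.3 and 3.4

**Theorem 3.3.** For $t\ge T_1$, part (a) follows from Lemma 4.4. For $t\le T_1$, it follows from Lemma 4.2(2), since $\lambda T_1\le L^{-190}$.

Part (b) follows from Lemma 4.4, because $\ell(\kappa)=\log\frac1{1-p}$ and $\log\ell$ is $1$-Lipschitz.

Both lemmas give $|u_i|\le3\sqrt L$, so Proposition 4.1 applies under (W). Since $\cosh\le1+\sinh$ on $[0,\infty)$ and $\sqrt m\chi\le1$, part (a) gives
$$\sqrt m\,S_y/\theta^2=(1+O(L^{-30}))\sqrt m\,\chi\sinh\lambda t+O(L^{-30}).$$
Proposition 4.1(a) and (b) now give part (c). Here we use that $(1+|s|)\Phi'(s)$ is bounded.

The lower bound in part (d) is Proposition 4.1(c). At time $T^*$ we have $S_y\ge\kappa-3/L$ and $U^2+m\varepsilon^2L\le4/L$. Proposition 4.1(d) then gives the upper bound. ∎

**Theorem 3.4.** The first two bullets are Lemma 4.5. Lemmas 4.2, 4.4 and 4.5 give $|u_i|\le3\sqrt L$ up to time $T$. For $t\ge T^*+2/\lambda$ we have
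$$U^2\le1/d\le m\varepsilon^2L=mn^2L^3/d.$$
Parts (c) and (d) of Proposition 4.1 give the third bullet. ∎
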